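# A SHORT PROOF OF THE GAUSSIAN-WIDTH BOUND IN GROUP SLIDING SPARSE RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a nonzero signal in $\mathbb R^{ms}$ supported on $p\le m$ cyclic blocks of length $s$. Buelga Sanchez, Gregoratti and Mestre bounded the squared Gaussian width governing its recovery by $2\vartheta^{-2}ps\log(\mathrm em/p)$, assuming that its $l_1$ masses on the residue classes modulo $s$ are within a factor $1/\vartheta$ of one another. Their derivation identifies an atomic norm with a mixed $l_2(l_1)$ norm. This identity fails in general, and we characterize the signals for which it holds. We then prove the width bound for each norm. For the mixed norm, the proof consists of two Cauchy–Schwarz inequalities and one Gaussian integral. For the atomic norm, the same method gives $2ps\log(\mathrm em/p)$ with no assumption on the masses.

## I. INTRODUCTION

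A high-dimensional signal can be recovered from few measurements when most of its entries vanish. In the usual model one observes

$$y=\Phi x+\eta,$$

where $x\in\mathbb R^M$ is unknown, $\Phi\in\mathbb R^{n\times M}$ is Gaussian and $\eta$ is noise. If $x$ has $k$ nonzero entries, about $2k\log(\mathrm eM/k)$ measurements suffice for $l_1$ minimization. For a general norm, the corresponding number is the squared Gaussian width $\omega^2(T)$ of the set $T$ of unit descent directions at $x$ [2], [3].

This paper concerns signals of length $M=ms$ whose nonzero entries lie in $p$ blocks of length $s$ at unknown positions. For this model, Buelga Sanchez, Gregoratti and Mestre [1] introduce an atomic norm, state a closed expression for it, and use that expression to reach their main estimate,

$$\omega^2(T)\le \frac{2}{\vartheta^2}\,ps\log\Big(\mathrm e\frac mp\Big).\tag{1}$$

Here $\vartheta>0$ is a lower bound on the ratio of the smallest to the largest $l_1$ mass of $x$ on a residue class modulo $s$.

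The closed expression is not correct in general. The atomic norm is a latent group lasso norm [4], whereas the expression defines an exclusive lasso norm [5]. The same authors later remarked that norms of these two types usually do not coincide [6, Sec. 2.1]. Estimate (1) therefore has two readings, and the argument in [1] addresses only the one for the exclusive norm. We prove both with the stated constant, the atomic one even with $\vartheta$ replaced by $1$.

The simplification is to extract a single inequality satisfied by all descent directions and to bound the width directly from it. This removes the Lagrangian and Fenchel duality used in [1], the description of the normal cone, and the quoted bound by the distance to that cone. It also uses one threshold for all coordinates, so that the rescaling and comparison of class-dependent thresholds are no longer needed.

The underlying thresholding idea is not ours. It goes back to Stojnic [7] and Chandrasekaran et al. [2], is presented in [3], and is used in [1] and, for weighted $l_1$ norms, in [8]. Lemma 4 below is a direct form of it, proved in full. For the atomic norm, the closest work is by Rao, Recht and Nowak [9], from whom we take the idea of restricting a supporting functional and bounding its length group by group. Their bound for overlapping groups counts as active every group that meets the support, and one isolated sliding block meets $2s-1$ groups. We instead enlarge the support by a factor of at most three, and recover this loss in the choice of threshold.

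## II. TWO NORMS FOR THE SIGNAL MODEL

Indices are taken modulo $M=ms$. The *windows* and the *classes* are the sets

$$W_i=\{i,\dots,i+s-1\}\quad(1\le i\le M),\qquad C_r=\{j: j\equiv r \ (\mathrm{mod}\ s)\}\quad(1\le r\le s).$$

Each window contains exactly one index of each class. We write $x_J$ for the vector equal to $x$ on $J$ and to zero elsewhere, and we set $\operatorname{sgn}0=0$.

**Definition 1** (Atomic norm [1, Eq. (4)]).

$$\|x\|_{\mathcal A}=\min\Big\{\sum_{i=1}^M\|a_i\|_2:\ x=\sum_{i=1}^M a_i,\ \ \operatorname{supp}a_i\subseteq W_i\Big\}.$$

**Definition 2** (Exclusive norm).

$$\|x\|_{\mathcal E}=\Big(\sum_{r=1}^s\|x_{C_r}\|_1^2\Big)^{1/2}.$$

The second norm is the closed expression denoted by $\|Hx\|_{l_2^s(l_1^m)}$ in [1].

Given $x$, define the *weights* $w_j=\|x_{C_r}\|_1$ for $j\in C_r$. By the Cauchy–Schwarz inequality, every $z\in\mathbb R^M$ satisfies

$$\sum_j w_j|z_j|=\sum_r\|x_{C_r}\|_1\|z_{C_r}\|_1\le\|x\|_{\mathcal E}\|z\|_{\mathcal E},\qquad\text{with equality for }z=x.\tag{2}$$

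### II-A. When the Closed Expression Is Valid

This subsection corrects the identity $\|x\|_{\mathcal A}=\|x\|_{\mathcal E}$ of [1, Eq. (5)]. It is not needed for the width bounds.

Take $m=3$, $s=2$ and the two-block signal $x=(2,1,0,2,1,0)$. Both classes have mass $3$, so $\|x\|_{\mathcal E}=\sqrt{18}$. Since $\|x_{W_i}\|_2\le\sqrt5$ for all $i$, every decomposition in Definition 1 satisfies

$$10=\sum_i\langle x,a_i\rangle\le\sqrt5\sum_i\|a_i\|_2 .$$

Splitting $x$ into its two blocks gives equality, so $\|x\|_{\mathcal A}=\sqrt{20}$. The error in [1] lies in treating all the dual constraints $\|\xi_{W_i}\|_2\le1$ as equalities. The correct statement is the following.

**Proposition 1.** *For every $x$ we have $\|x\|_{\mathcal E}\le\|x\|_{\mathcal A}$. Equality holds if and only if there are $c_1,\dots,c_M\ge0$ such that*

$$|x_j|=w_j\sum_{i:\,j\in W_i}c_i\qquad\text{for all }j.\tag{3}$$

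*Proof.* We may assume $x\ne0$. Since $\|w_{W_i}\|_2=\|x\|_{\mathcal E}$ for all $i$, an optimal decomposition $x=\sum_i a_i$ gives

$$\|x\|_{\mathcal E}^2=\sum_jw_j|x_j|\le\sum_i\sum_{j\in W_i}w_j|(a_i)_j|\le\|x\|_{\mathcal E}\|x\|_{\mathcal A}.$$

Equality in the last step forces $|(a_i)_j|=c_iw_j$ on $W_i$ for some $c_i\ge0$. Equality in the preceding step then gives (3) wherever $w_j>0$. Both sides of (3) vanish where $w_j=0$.

Conversely, assume (3). Multiplying by $w_j$ and summing over $j$ gives $\sum_ic_i=1$. The vectors $a_i$ with entries $c_iw_j\operatorname{sgn}x_j$ on $W_i$, and zero elsewhere, sum to $x$ and satisfy $\sum_i\|a_i\|_2\le\|x\|_{\mathcal E}$. ∎

## III. MEASUREMENTS FOR EXACT AND ROBUST RECOVERY

For $x\neq0$ and $\mathsf X\in\{\mathcal A,\mathcal E\}$, the spherical part of the tangent cone at $x$ is

$$T_{\mathsf X}=\big\{h/\|h\|_2:\ h\ne0,\ \|x+h\|_{\mathsf X}\le\|x\|_{\mathsf X}\big\}.$$

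The Gaussian width of a nonempty set $T$ of unit vectors is $\omega(T)=\mathbb E\sup_{h\in T}\langle g,h\rangle\ge0$, where $g\sim\mathcal N(0,I_M)$. Let $\lambda_n$ be the mean length of a standard Gaussian vector in $\mathbb R^n$.

As in [1], widths are converted into numbers of measurements by the following consequence of Gordon's theorem [10]. It plays no part in the proof of the width bounds.

**Theorem 2** ([2, Corollary 3.3]). *Let $\Phi$ have independent $\mathcal N(0,1/n)$ entries, fix $x\neq0$, and put $\omega=\omega(T_{\mathsf X})$.*

1. *If $n\ge\omega^2+1$, then with probability at least $1-\exp(-\frac12(\lambda_n-\omega)^2)$, the vector $x$ is the unique minimizer of $\|z\|_{\mathsf X}$ subject to $\Phi z=\Phi x$.*
2. *Let $y=\Phi x+\eta$ with $\|\eta\|_2\le\delta$, and let $0<\epsilon<1$. If $n\ge(\omega^2+3/2)/(1-\epsilon)^2$, then with probability at least $1-\exp(-\frac12(\lambda_n-\omega-\sqrt n\epsilon)^2)$, every minimizer $\hat x$ of $\|z\|_{\mathsf X}$ subject to $\|y-\Phi z\|_2\le\delta$ satisfies $\|\hat x-x\|_2\le2\delta/\epsilon$.*

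We can now state the main result.

**Theorem 3.** *Let $x\in\mathbb R^{ms}$ be nonzero, with support contained in a union of $p$ windows, possibly overlapping, where $1\le p\le m$.*

1. *If $\min_jw_j\ge\vartheta\max_jw_j$ for some $0<\vartheta\le1$, then*
$$\omega^2(T_{\mathcal E})\le2ps\Big(1+\frac1{\vartheta^2}\log\frac mp\Big)\le\frac2{\vartheta^2}\,ps\log\Big(\mathrm e\frac mp\Big).$$
2. *With no condition on the weights,*
$$\omega^2(T_{\mathcal A})\le2ps\log\Big(\mathrm e\frac mp\Big).$$

The condition $p\le m$, implicit in [1], excludes no signal, because $m$ windows cover all indices. Disjoint blocks of constant amplitude correspond to $\vartheta=1$. (For that case [1] prints $\log(\mathrm es/p)$, a misprint for $\log(\mathrm em/p)$.)

Both parts follow from one estimate, in which $\gamma$ denotes a standard Gaussian scalar.

**Lemma 4.** *Let $T\subset\mathbb R^M$ be a nonempty set of unit vectors, and let $v$ be a vector supported in an index set $U$. Suppose that*

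$$\langle v,h\rangle+\|h_{U^c}\|_1\le0\tag{4}$$

*for all $h\in T$. Then, for every $t\ge0$,*

$$\omega^2(T)\le|U|+t^2\|v\|_2^2+M\mathrm e^{-t^2/2}\,\mathbb E\big[\gamma^2\mathrm e^{-t|\gamma|}\big].\tag{5}$$

*Proof.* For $h\in T$, subtract $t$ times the left side of (4) from $\langle g,h\rangle$ and apply the Cauchy–Schwarz inequality:

$$\begin{aligned}\langle g,h\rangle&\le\sum_{j\in U}(g_j-tv_j)h_j+\sum_{j\notin U}(|g_j|-t)_+|h_j|\\&\le\Big(\sum_{j\in U}(g_j-tv_j)^2+\sum_{j\notin U}(|g_j|-t)_+^2\Big)^{1/2}.\end{aligned}$$

The last expression does not depend on $h$, so Jensen's inequality gives

$$\omega^2(T)\le|U|+t^2\|v\|_2^2+M\,\mathbb E(|\gamma|-t)_+^2 .$$

Finally,

$$\mathbb E(|\gamma|-t)_+^2=\sqrt{\frac2\pi}\int_0^\infty u^2\mathrm e^{-(u+t)^2/2}\,du=\mathrm e^{-t^2/2}\,\mathbb E\big[\gamma^2\mathrm e^{-t|\gamma|}\big].\qquad∎$$

Condition (4) is positively homogeneous in $h$. To apply the lemma to $T_{\mathsf X}$, it therefore suffices to check (4) whenever $\|x+h\|_{\mathsf X}\le\|x\|_{\mathsf X}$.

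*Proof of Theorem 3, part 1.* Positive scaling of $x$ does not change $T_{\mathcal E}$, so we may assume $1\le w_j\le1/\vartheta$ for all $j$. Put $U=\operatorname{supp}x$ and $v_j=w_j\operatorname{sgn}x_j$. If $\|x+h\|_{\mathcal E}\le\|x\|_{\mathcal E}$, then (2) gives

$$0\ge\sum_jw_j\big(|x_j+h_j|-|x_j|\big)\ge\langle v,h\rangle+\|h_{U^c}\|_1,$$

which is (4). We have $|U|\le ps$ and $\|v\|_2^2\le ps/\vartheta^2$, and the expectation in (5) is at most $1$. The choice $t^2=2\log(m/p)$ yields

$$\omega^2(T_{\mathcal E})\le ps+\frac{2ps}{\vartheta^2}\log\frac mp+ps.\qquad∎$$

This establishes the estimate that [1] derives from the closed expression. We turn to the atomic norm itself.

*Proof of Theorem 3, part 2.* Let $S=\operatorname{supp}x$, and let $U$ be the union of all windows that meet $S$. Extending each of the $p$ given windows by $s-1$ indices on both sides covers $U$, so $|U|\le3ps$.

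By the supporting hyperplane theorem, there is a vector $\xi$ such that $\langle\xi,z\rangle\le\|z\|_{\mathcal A}$ for all $z$, with equality at $z=x$. Taking $z=\xi_{W_i}$ gives $\|\xi_{W_i}\|_2^2\le\|\xi_{W_i}\|_2$, hence $\|\xi_{W_i}\|_2\le1$. Put $v=\sqrt s\,\xi_S$. Since $p$ windows cover $S$, we have $\|v\|_2^2\le ps$.

Suppose $\|x+h\|_{\mathcal A}\le\|x\|_{\mathcal A}$, and set $u=v+\operatorname{sgn}(h_{U^c})$. On a window that meets $S$ we have $u=v$. On any other window the entries of $u$ lie in $[-1,1]$. In both cases $\|u_{W_i}\|_2\le\sqrt s$. Pairing $u$ with an optimal decomposition of $x+h$ gives

$$\langle u,x+h\rangle\le\sqrt s\,\|x+h\|_{\mathcal A}\le\sqrt s\,\|x\|_{\mathcal A}=\langle u,x\rangle .$$

Thus $\langle u,h\rangle\le0$, which is (4).

Write $R=m/p$. If $R\ge5$, choose $t>1$ with $t^2=2\log R-2$. Since $|\gamma|\mathrm e^{-t|\gamma|}\le1/\mathrm e$ and $\mathbb E|\gamma|\le1$, the last term of (5) is at most $M\mathrm e^{-1-t^2/2}=M/R=ps$. Hence

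$$\omega^2(T_{\mathcal A})\le3ps+ps(2\log R-2)+ps=2ps\log(\mathrm eR).$$

If $1\le R\le5$, use the trivial bound $\omega^2(T_{\mathcal A})\le\mathbb E\|g\|_2^2=psR$. The inequality $R\le2\log(\mathrm eR)$ holds at $R=1$ and at $R=5$, and therefore between them by concavity. ∎

Let $B$ be the bound that Theorem 3 gives for the chosen norm. By Theorem 2, $n\ge B+1$ Gaussian measurements suffice for exact recovery, and $n\ge(B+3/2)/(1-\epsilon)^2$ suffice for robust recovery, with the probabilities stated there.

## IV. WORKED EXAMPLES

We evaluate the bounds for $m=20$ and $s=10$, the dimensions used in the experiments of [1].

First let $x$ consist of two disjoint blocks of ones. Then $\vartheta=1$, and both parts of Theorem 3 give $\omega^2\le40\log(10\mathrm e)\approx132.1$. Now halve the first entry of each block, choosing blocks that start in the same class. The best value of $\vartheta$ becomes $1/2$, and the right side of (1) exceeds the dimension $200$. The bound for the atomic norm is unchanged.

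The condition on the weights cannot simply be dropped from part 1. Take $x=e_1$, the first coordinate vector, and $p=1$. If $h$ vanishes on $C_1$ and $\|h\|_{\mathcal E}=1$, then $\|x\cos\tau+h\sin\tau\|_{\mathcal E}=1$ for all $\tau$. Letting $\tau\downarrow0$ shows that the closure of $T_{\mathcal E}$ contains the unit sphere of a subspace of dimension $m(s-1)=180$. The standard inequality $\lambda_d\ge d/\sqrt{d+1}$ (see [2]) and part 2 now give

$$\omega^2(T_{\mathcal E})\ge\lambda_{180}^2>179,\qquad\omega^2(T_{\mathcal A})\le20\log(20\mathrm e)<80.$$

The two widths can thus differ substantially even at a point where the two norms agree.

## V. CONCLUSION

The width bound of [1] follows from the single descent inequality (4). For the exclusive norm, under the balance condition of [1], that inequality is an immediate consequence of Cauchy–Schwarz. For the atomic norm it holds after a modest enlargement of the support, and no balance condition is needed. Neither proof uses the identity between the two norms, which is valid exactly for the signals satisfying (3).
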